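# Q-learning with a Shared Action Memory: Square-Root Regret at Logarithmic Cost in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based reinforcement learning (RL) maximizes a Q-function over all $n$ actions at every step. Stochastic maximization inspects only a few candidates, sampled at random or recalled from memory. When states do not repeat, the memory must be shared across states, and it has been unclear what such a memory can guarantee. We answer this question for linear Markov decision processes with dimension $d$, horizon $H$, arbitrary states, and unstructured actions. Our benchmark is the best possible rule that nominates $m$ candidates before each state is revealed, given the true model and unlimited computation. Over $T$ episodes, we match it with regret $\tilde{\mathcal O}(m^{3/2}d^2H^3\sqrt{T\log n}+mHn)$. The algorithm uses no oracle and makes $\tilde{\mathcal O}(md^3H^2\log n)$ Q-evaluations per step on average, training included. We also show that, given an optimization oracle, a shared memory of size $\tilde\Theta(md)$ is necessary and sufficient. When the memory holds actors instead of actions, our algorithms compete with the best policy in any finite class using polylogarithmically many oracle calls in $T$. With $o(\sqrt d)$ candidates per decision, the same task requires superpolynomial work.

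## 1. Introduction

Large discrete action spaces arise in recommendation, language, and discretized control (Dulac-Arnold et al., 2015). Function approximation can remove the number of actions $n$ from the sample complexity of RL, but it remains in the running time. A value-based agent evaluates $n$ actions for every decision and every regression target. An actor-based agent evaluates one, but its guarantees typically require an actor class able to imitate the improvement step for every critic it encounters.

Fourati et al. (2024) proposed an intermediate approach: maximize over $\mathcal O(\log n)$ candidates, some drawn uniformly and some recalled from earlier play. Their convergence theorem covers finite problems with memoryless updates. Their guarantee for memory concerns one state that is visited repeatedly. For continuous states, where maximization is most expensive, they recall actions played in *other* states, a choice supported by experiments. This leaves the following question: *When states never repeat, can an agent learn what to remember, and act near-optimally, at a cost per step logarithmic in $n$?*

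The benchmark must be chosen with care. If each new state hides its only good action at a random position, no sublinear method approaches the unrestricted optimum (Proposition 7.1). We therefore compete with all forms of stochastic maximization that choose their candidates without looking at the current state. The competitor knows the model, nominates any $m$ actions on the basis of the whole past, and picks among them after seeing the state. With $m=2\lceil\log n\rceil$, this covers the continuous-state rule of Fourati et al. with any Q-network. With $m=1$, it covers optimal control over all $n$ actions under a one-step observation delay.

This competitor may use all $n$ actions over time. We show that one small memory per stage does as well. An action enters the memory when it would have improved past decisions by enough in total. If few actions qualify, an exploration bonus accounts for those left out. If many qualify, their accumulated gains show that the current plan is already optimistic. Our contributions are as follows:

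- We give an algorithm for linear MDPs with $\sqrt T$ regret against this benchmark, whose amortized cost per step depends on $n$ only through one factor $\log n$ (Theorem 6.1). The regret has an additive term linear in $n$, which is unavoidable.
- For every transition kernel, we characterize the size of a sufficient shared memory up to a factor $\mathcal O(m^2\log n)$ (Theorem 5.2). In linear MDPs, we learn with the optimal size $\tilde\Theta(md)$ (Theorem 6.3).
- We extend the guarantees to arbitrary finite actor classes, without completeness or coverage assumptions (Theorems 6.2 and 6.3). We prove that $\Omega(\sqrt d)$ candidates per decision are necessary for polynomial efficiency, even when an optimal policy belongs to the class (Theorem 7.2).

## 2. Related Works

Several practical methods maximize over a few candidates, obtained from nearest neighbours (Dulac-Arnold et al., 2015), a learned proposal (Van de Wiele et al., 2020), or sampling and replay (Fourati et al., 2024). Memoryless sampling solves an MDP with stochastic action sets (Boutilier et al., 2018). The closest mechanism to our greedy rule is that of Jain et al. (2024), who train successive actors to improve on their predecessors and let the critic choose among them. Selection by marginal gain goes back to Nemhauser et al. (1978). These works do not bound the regret of exploration.

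For linear MDPs, Jin et al. (2020) obtain regret $\tilde{\mathcal O}(\sqrt{d^3H^4T})$ with exact maximization. Zanette and Wainwright (2022) obtain this rate at cost $\mathcal O(d^2n)$ per step. The actor-critic method of Lin et al. (2026) also has a cost linear in $n$. Shrivastava et al. (2021) accelerate maximization by hashing, after preprocessing all state-action features, with an exponent of $n$ that approaches one as the accuracy increases. These works compete with the unrestricted optimum. To our knowledge, no earlier method attains $\sqrt T$ regret against our benchmark at a cost polylogarithmic in $n$.

For general actor classes, Krishnamurthy et al. (2025) prove hardness results in the absence of completeness and of a critic class. Li et al. (2026) show that local actor updates can fail even with exact critics, because signed errors do not transfer between state distributions. Maximizing over a memory replaces these errors with nonnegative gains. Hu et al. (2026) handle infinite action spaces through a policy-optimization oracle. Our oracles, where used, only maximize a sum over stored states of one stage.

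We borrow the optimistic least-squares framework from Jin et al. (2020) and rare replanning from Abbasi-Yadkori et al. (2011). Our second bonus uses online $\ell_1$ Lewis weights (Cohen and Peng, 2015; Woodruff and Yasuda, 2023). The exchange step in Section 4.3 is due to Awerbuch and Kleinberg (2008). The halving argument for Theorem 5.2 follows the pattern of Clarkson (1995) and Kane et al. (2017).

## 3. Problem Description

We consider an episodic Markov decision process (MDP) with a measurable state space $\mathcal S$, an action set $\mathcal A$, and stages $h=1,\dots,H$. For a pair $x=(s,a)$, the reward is $r_h(x)\in[0,1]$, and $P_hu(x)$ is the expectation of $u$ at the next state. A dummy stage $0$ has one pair $x_0$, has zero reward, and draws the initial state. Value functions at stage $H+1$ are zero.

The MDP is *linear* (Jin et al., 2020) if there are features $\phi_h(x)\in\mathbb R^d$ with $\|\phi_h(x)\|\le1$ such that, for every bounded measurable $u$,
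$$r_h(x)=\langle\phi_h(x),\theta_h\rangle,\qquad P_hu(x)=\langle\phi_h(x),\mu_h(u)\rangle .$$
The unknown vectors satisfy $\|\theta_h\|\le\sqrt d$ and $\|\mu_h(u)\|\le\sqrt d\|u\|_\infty$. We take $\phi_0(x_0)=e_1$. An *evaluation* computes $\phi_h(s,a)$, and from it a Q-value, for one pair. No structure is assumed on the map $a\mapsto\phi_h(s,a)$.

Candidates come from a class $\Pi$ of $N\ge2$ measurable maps $\pi:\mathcal S\to\mathcal A$, called *proposals*. We write $Q(s,\pi)$ for $Q(s,\pi(s))$. The main case is $\Pi=\mathcal A$, the $n$ constant maps. In general, $\Pi$ is a class of actors and $\mathcal A$ may be infinite.

**Definition 3.1.** An *$m$-scheme* chooses a nonempty set $J_h\subseteq\Pi$ of size at most $m$ before $s_h$ is revealed, and then plays $\pi(s_h)$ for some $\pi\in J_h$. Both choices may depend on the model, the history, and internal randomness.

By backward induction, the largest expected return of an $m$-scheme is $W^*=W_0(x_0)$, where $W_H=r_H$ and
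$$W_h(x)=r_h(x)+\max_{1\le|J|\le m}P_h\Big[\max_{\pi\in J}W_{h+1}(\cdot,\pi)\Big](x).\tag{1}$$
With $R_\tau$ the return in episode $\tau$, we define $\operatorname{Reg}(T)=TW^*-\sum_{\tau\le T}R_\tau$.

**Remark 3.2.** $W^*$ equals the unrestricted optimum if $\Pi$ contains the decision rules of an optimal policy. For $\Pi=\mathcal A$, equality holds whenever the preceding pair leaves at most $m$ possibilities for the next action of an optimal policy.

Throughout, $\ell=\log_2(1+T)$, $\|v\|_A^2=v^\top Av$, and $\delta\in(0,1)$ is a failure probability. The notation $\tilde{\mathcal O}$ hides logarithms of all parameters except $n$ and $N$.

## 4. Proposed Approach

We keep one memory $\mathcal M_h\subseteq\Pi$ per stage and use it for both action selection and value updates.

### 4.1 Shared-Memory Q-learning

Let $x_h^\tau=(s_h^\tau,a_h^\tau)$, $\phi_h^\tau$, and $r_h^\tau$ denote the pair, feature, and reward at stage $h$ of episode $\tau$. Let $c_h=\min\{H,H-h+1\}$.

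**Algorithm 1 (Shared-Memory Q-learning).** Initialize $\mathcal M_h=\{\pi_0\}$ for an arbitrary $\pi_0\in\Pi$, and $\Lambda_h=Z_h=I$. For $t=0,\dots,T-1$:

1. If $t=0$, or some $\det\Lambda_h$ or $\det Z_h$ has more than doubled since the last plan, make a new *plan*. For $h=H,\dots,0$, set
$$w_h=\Lambda_h^{-1}\sum_{\tau\le t}\phi_h^\tau\big(r_h^\tau+V_{h+1}(s_{h+1}^\tau)\big),$$
$$Q_h(x)=\operatorname{clip}_{[0,c_h]}\Big(\langle\phi_h(x),w_h\rangle+\beta\|\phi_h(x)\|_{\Lambda_h^{-1}}+\Gamma\|\phi_h(x)\|_{Z_h^{-1}}\Big),$$
and, if $h\ge1$, refresh $\mathcal M_h$ and set $V_h=\max_{\pi\in\mathcal M_h}Q_h(\cdot,\pi)$. These functions stay fixed until the next plan.
2. Play episode $t+1$, following at each stage a proposal in $\arg\max_{\pi\in\mathcal M_h}Q_h(s_h,\pi)$.
3. For each $h$ with $\phi=\phi_h^{t+1}\ne0$, add $\phi\phi^\top$ to $\Lambda_h$ and add $\phi\phi^\top/\|\phi\|_{Z_h^{-1}}$ to $Z_h$.

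We give two rules for refreshing the memory. Both use the *gain* of a proposal over the current memory,
$$g_\pi(s)=\Big(Q_h(s,\pi)-\max_{\pi'\in\mathcal M_h}Q_h(s,\pi')\Big)_+,$$
which is updated after each addition. Each rule specifies $\beta$, $\Gamma$, and an upper bound $k$ on $|\mathcal M_h|$. For a sufficiently large absolute constant $c$, we put
$$\beta_0=cH\sqrt{k\log(3N)+d^2\log(2dHkT/\delta)} .$$

### 4.2 Greedy Memory

The *total gain* of $\pi$ is $\sum_{\tau\le t}g_\pi(s_h^\tau)$. Fix a threshold $G$ and a factor $\alpha\ge1$. An *$\alpha$-search* either returns a proposal with total gain at least $G$, or answers "none". It may answer "none" only if all total gains are at most $\alpha G$. Any $\alpha$-approximate maximizer of the total gain provides one.

The greedy rule calls the search repeatedly and adds each returned proposal to $\mathcal M_h$. It stops when the answer is "none", or when the current plan has made $\kappa$ additions over all stages together. Nothing is ever removed. The parameters are
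$$\kappa=\lceil33\alpha mdH\ell\rceil,\quad k=1+\lceil7dH\ell\kappa\rceil,\quad G\ge\beta_0\sqrt T,\quad\beta=2\beta_0,\quad\Gamma=(\alpha+2)mG .$$

For $\Pi=\mathcal A$, we use the following *sampled search*, with $\alpha=4$. Let $\lambda=\log(14ndH\ell(\kappa+H)/\delta)$. If $tH<G$, answer "none". Otherwise, draw $z=\lceil3\lambda tH/G\rceil$ of the $t$ stored stage-$h$ states uniformly with replacement. Estimate each action's total gain by $t/z$ times its summed gain on the sample. Return an action whose estimate is at least $2G$, or "none" if there is no such action.

**Remark 4.1.** Stochastic Q-learning tries a few random actions at every state. The sampled search tries every action at a few random states.

### 4.3 Spanner Memory

The second rule produces a smaller memory and needs a stronger search. For a function $u$ of the stage-$h$ state, let
$$\widehat u=\Lambda_{h-1}^{-1}\sum_{\tau\le t}\phi_{h-1}^\tau\,u(s_h^\tau).\tag{2}$$
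Reset $\mathcal M_h=\{\pi_0\}$ and set $B=H\sqrt T\,I_d$. Then perform $\rho=\lceil(4m+2)\log(2dHT^2)\rceil$ rounds, each consisting of two steps:

1. Replace $B$ by $B/2$.
2. While some $\pi$ and $i$ satisfy $|(B^{-1}\widehat g_\pi)_i|>2$, replace column $i$ of $B$ by $\widehat g_\pi$ and then add $\pi$ to $\mathcal M_h$.

Each test of the loop condition takes $2d$ calls to an *exact oracle*, which maximizes $\sum_\tau\omega_\tau g_\pi(s_h^\tau)$ over $\Pi$ for given real weights $\omega_\tau$. The parameters are $k=d\rho+1$, $\beta=(m+3)\beta_0$, and $\Gamma=0$.

## 5. Shared Memory Analysis

We first ask when a small shared memory exists. This section does not assume linearity.

**Definition 5.1.** The *separation number* $D$ of a kernel $P$ is the largest $p$ for which there are pairs $x_1,\dots,x_p$ and bounded nonnegative functions $g_1,\dots,g_p$, at most one of them positive at each state, such that $Pg_j(x_j)>\sum_{i\ne j}Pg_i(x_j)$ for every $j$.

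The matrix $(Pg_i(x_j))_{j,i}$ is strictly diagonally dominant and hence invertible. Therefore $D$ is at most the rank of $P$, and $D\le d$ in a linear MDP. The following results are proved in Appendix B.

**Theorem 5.2.** *Let $D<\infty$. For any bounded functions $(f_\pi)_{\pi\in\Pi}$, there is a set $\mathcal M\subseteq\Pi$ of size at most $2Dm(m\log_2N+1)$ such that*
$$P\Big[\max_{\pi\in\mathcal M}f_\pi\Big](x)\ge P\Big[\max_{\pi\in J}f_\pi\Big](x)\quad\text{for all }x\text{ and all }J\text{ with }1\le|J|\le m .$$
*Conversely, there are $D$ functions for which all $D$ are needed, already when $m=1$.*

In particular, $\mathcal O(d\log n)$ remembered actions are as good in expectation as the best single action chosen separately for each $x$, with no error. In the discounted setting, this compares one memory with every $m$-candidate limit in the convergence theorem of Fourati et al. (2024).

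**Corollary 5.3.** *Consider a finite MDP with discount $\gamma<1$. For a distribution $\mathbb P$ on nonempty action sets, let $Q_{\mathbb P}$ solve $Q=r+\gamma\,\mathbb E_{\mathcal C\sim\mathbb P}P[\max_{a\in\mathcal C}Q(\cdot,a)]$. There is one set $\mathcal M$ of at most $2Dm(m\log_2n+1)$ actions such that the solution for $\mathcal C\equiv\mathcal M$ is pointwise at least $Q_{\mathbb P}$, for every $\mathbb P$ supported on sets of size at most $m$.*

## 6. Shared-Memory Q-learning Regret

Theorem 5.2 is an existence statement about a known kernel. Our main result learns the memory, explores, and acts within a logarithmic budget.

**Theorem 6.1.** *In a linear MDP with $\Pi=\mathcal A$, run Algorithm 1 with greedy memory, the sampled search, and $G=\max\{\beta_0\sqrt T,\,n/d\}$. With probability at least $1-\delta$,*
$$\operatorname{Reg}(T)=\tilde{\mathcal O}\big(m^{3/2}d^2H^3\sqrt{T\log n}+mHn\big).$$
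*For every $t\le T$, the first $t$ episodes, including all planning, use $tH\cdot\tilde{\mathcal O}(md^3H^2\log n)$ evaluations. The number of arithmetic operations is $\mathcal O(d^2)$ times this bound.*

It follows from a statement for arbitrary proposal classes, in which $n$ does not appear.

**Theorem 6.2.** *In a linear MDP, Algorithm 1 with greedy memory makes $\mathcal O(\alpha md^2H^2\ell^2)$ search calls in total and evaluates $\mathcal O(\alpha md^2H^2\ell^2)$ candidates to play each episode. Outside an event of probability $\delta/2$, if all answers are those of an $\alpha$-search, then*
$$\operatorname{Reg}(T)\le32\alpha mdH\ell\,G .$$
*For $G=\beta_0\sqrt T$, this is $\tilde{\mathcal O}((\alpha m)^{3/2}d^2H^3\sqrt{T\log N})$.*

Thus, a weak optimizer increases the memory and the coefficient of $\sqrt T$, but causes no linear regret. An exact optimizer yields the optimal memory size.

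**Theorem 6.3.** *In a linear MDP, Algorithm 1 with spanner memory keeps $|\mathcal M_h|=\mathcal O(md\log(2dHT))$ and makes $\mathcal O(md^3H^2\log^2(2dHT))$ exact oracle calls. With probability at least $1-\delta$,*
$$\operatorname{Reg}(T)=\tilde{\mathcal O}\big(mdH^2\sqrt{(d+m\log N)T}\big).$$

For $m=1$ and $\log N=\mathcal O(d)$, this is the rate that Jin et al. (2020) obtain with exact maximization.

We now sketch the proof of Theorem 6.2; the full proofs are in Appendix A. The bonuses ensure that $\sum_\tau(Q_0(x_0)-R_\tau)$ never exceeds a quantity $U\le(\kappa-H)G$. It therefore suffices to show that every plan has $Q_0(x_0)\ge W^*$.

Suppose first that the plan makes fewer than $\kappa$ additions. Then every gain is small on the stored states. Gains are nonnegative, so their conditional expectations are small in $\ell_1$ on the data. The following lemma extends this to all pairs.

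**Lemma 6.4.** *After $t$ episodes, every $v\in\mathbb R^d$ satisfies $\|v\|_{Z_h}\le\|v\|+\sum_{\tau\le t}|\langle\phi_h^\tau,v\rangle|$.*

The resulting bonus sums to $\mathcal O(\Gamma d\ell)$ per stage, with no extra factor $\sqrt T$. This is why a threshold $G$ of order $\sqrt T$, or even $n$, is affordable.

Suppose instead that the plan makes $\kappa$ additions. The memory may then miss important proposals. However, it contains every proposal used so far, and the additions improve on past decisions by $\kappa G$ in total. Telescoping along the old episodes gives $tQ_0(x_0)\ge\sum_{\tau\le t}R_\tau+(\kappa-H)G$. By induction, the past regret is at most $(\kappa-H)G$, so again $Q_0(x_0)\ge W^*$.

## 7. Lower Bounds

A *black-box agent* receives a fresh handle for each visited state and learns about that state only through evaluations and, where allowed, oracle calls. The played action counts as evaluated. This models observations that never repeat and have no usable structure beyond the features. Algorithm 1 is such an agent. Here $\Pi=\mathcal A$, and the proofs are in Appendix C.

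**Proposition 7.1.**

*(a) There is a linear MDP of dimension $d$ with $H=2$ and $W^*=1$ in which candidate sets of size $k$, fixed before the episode, earn at most $k/(md)$ in expectation.*

*(b) If a black-box agent makes at most $bt$ evaluations in its first $t$ episodes, for every $t$, then its expected regret is at least $\frac12\min\{T,\lfloor n/(2b)\rfloor\}$ on some instance with $d=H=m=1$.*

*(c) There is an instance with $d=H=1$ and unrestricted optimum $1$ on which a black-box agent with $bT$ evaluations has expected average return at most $2b/n$.*

Part (a) shows that the memory size in Theorem 6.3 is optimal up to a logarithm. Parts (b) and (c), which concern agents without oracles, justify the additive term and the benchmark in Theorem 6.1.

We next allow candidates to be chosen adaptively within an episode, and we grant a strong oracle between episodes. The agent names a stage $h$, stored states $s_i$ of that stage, and arbitrary functions $\psi_i$. The oracle returns the first maximizer of $\sum_i\psi_i(a,\phi_h(s_i,a))$ over $a\in\mathcal A$. This includes both searches of Section 4 and cost-sensitive classification.

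**Theorem 7.2.** *Let $q$ be prime, $d=q^2+1$, $k\ge1$, and $n=q^{\lfloor q/(2k)\rfloor+1}$. There is a family of linear MDPs with dimension $d$, $H=2$, and $n$ actions, in each of which one constant action earns the optimal return $1$, with the following property. Suppose a black-box agent evaluates at most $k$ actions at the current state per decision, makes at most $E$ evaluations and $C$ oracle calls overall, and has expected regret at most $T/4$ on every member. Then $E+C\log n=\Omega(n)$.*

Since $n\ge q^{q/(2k)}$, the work is superpolynomial whenever $k=o(\sqrt d)$. For an agent that follows a single actor, it is $d^{\Omega(\sqrt d)}$. By Theorem 6.3, $\tilde{\mathcal O}(d)$ candidates make it polynomial.

## 8. Discussion

The number of candidates an agent needs is governed by the rank of the dynamics. The number of actions governs how long it takes to discover them. Theorem 7.2 also gives maximization a computational role: letting a critic choose among several actors makes an otherwise intractable policy search efficient.

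The results have several limitations. The learning guarantees assume a linear MDP and do not cover deep Q-networks. The learner uses more candidates than its competitor, which is necessary by Section 7, but the polynomial factors in Theorem 6.1 are probably not tight. Training cost is amortized, and we report no experiments. For candidates chosen adaptively within an episode, the gap between $\sqrt d$ and $d$ remains open.

## 9. Conclusion

We showed that a memory shared across states can replace exhaustive maximization in linear MDPs. It matches the best scheme that nominates its candidates in advance, with square-root regret and an amortized cost logarithmic in the number of actions. We also determined the required memory size up to a logarithmic factor.

## Appendix A. Regret Proofs

### A.1 Auxiliary Statements

A superscript $\tau$ on $Q_h$, $V_h$, $\Lambda_h$, or $Z_h$ refers to the plan in force during episode $\tau$. Define
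$$U=7H\beta\sqrt{dT\ell}+6H\Gamma d\ell .$$
We will show that the regret is at most $U$ for greedy memory and $U+H$ for spanner memory. If $\beta>T$ or $\Gamma>T$, then $U\ge HT$ and these bounds are trivial. In the regret arguments, we therefore assume $\beta,\Gamma\le T$. The next three lemmas are proved in Section A.5.

**Lemma A.1.** *There are at most $7dH\ell$ plans. For each $h$,*
$$\sum_{\tau\le T}\|\phi_h^\tau\|_{(\Lambda_h^\tau)^{-1}}\le\sqrt{2dT\ell},\qquad\sum_{\tau\le T}\|\phi_h^\tau\|_{(Z_h^\tau)^{-1}}\le2\sqrt2\,d\ell .$$

For any matrix $\Phi$, the operator norm of $(I+\Phi^\top\Phi)^{-1}\Phi^\top$ is at most one. Consequently,
$$\|w_h\|\le H\sqrt T,\qquad\|\widehat u\|\le H\sqrt T\ \text{ whenever }\|u\|_\infty\le H.\tag{3}$$
Every $Q_h$ therefore belongs to the class $\mathcal Q_h$ of functions
$$\operatorname{clip}_{[0,c_h]}\big(\langle\phi_h,w\rangle+\|\phi_h\|_A+\|\phi_h\|_{A'}\big),\qquad\|w\|\le H\sqrt T,\quad0\preceq A,A'\preceq T^2I .$$
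Let $\mathcal F_h$ consist of all functions
$$u=\sum_{j=1}^{k+1}\sigma_j(F_j-F_{j-1}),\qquad F_0=0,\quad F_j=\max_{i\le j}Q(\cdot,\pi_i),$$
with $Q\in\mathcal Q_h$, $\pi_1,\dots,\pi_{k+1}\in\Pi$, and $\sigma_j\in\{-1,0,1\}$. These satisfy $\|u\|_\infty\le H$. The class contains $V_h$, every gain over a memory of size at most $k$, and every signed sum of the gains added in one refresh.

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following hold after $t$ episodes, for all $t\le T$, $h<H$, $u\in\mathcal F_{h+1}$, and $x$:*
$$|\langle\phi_h(x),\widehat u\rangle-P_hu(x)|\le\beta_0\|\phi_h(x)\|_{\Lambda_h^{-1}},\tag{4}$$
$$\Big|\sum_{\tau\le t}\big(u(s_{h+1}^\tau)-P_hu(x_h^\tau)\big)\Big|\le\beta_0\sqrt T,\tag{5}$$
$$\sum_{\tau\le t}\sum_{h<H}\big(P_hV^\tau_{h+1}(x_h^\tau)-V_{h+1}^\tau(s_{h+1}^\tau)\big)\le H\beta_0\sqrt T.\tag{6}$$

**Lemma A.3.** *Suppose $\beta\ge2\beta_0$. On $\mathcal E$, every plan satisfies*
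$$Q_h\ge\min\Big\{c_h,\ r_h+P_hV_{h+1}+(\beta-2\beta_0)\|\phi_h\|_{\Lambda_h^{-1}}+\Gamma\|\phi_h\|_{Z_h^{-1}}\Big\}\ge r_h+P_hV_{h+1}.\tag{7}$$
*Moreover, $\sum_{\tau\le t}(Q_0^\tau(x_0)-R_\tau)\le U$ for every $t\le T$.*

### A.2 Proof of Theorem 6.2

Each plan makes at most $\kappa$ additions and at most $\kappa+H$ search calls. By Lemma A.1, there are at most $7dH\ell(\kappa+H)$ calls, each memory has size at most $k$, and $\sum_h|\mathcal M_h|\le H+k$. This proves the counting claims, whether or not the answers are valid.

Now work on $\mathcal E$, with valid answers. Since $\beta\sqrt T\le2G$ and $\alpha+2\le3\alpha$,
$$U\le14HG\sqrt{d\ell}+18\alpha mdH\ell G\le32\alpha mdH\ell G\le(\kappa-H)G.\tag{8}$$
We prove by induction over plans that $Q_0(x_0)\ge W^*$. Consider a plan made after $t$ episodes.

*Case 1: the plan makes fewer than $\kappa$ additions.* This includes the first plan, for which all total gains are zero. Every refresh ends with "none". Fix $h<H$, and let $g_\pi$ be the gain over the refreshed memory $\mathcal M_{h+1}$. Then $\sum_{\tau\le t}g_\pi(s_{h+1}^\tau)\le\alpha G$ for every $\pi$. Since $g_\pi\ge0$, inequality (5) gives
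$$\sum_{\tau\le t}|\langle\phi_h^\tau,\mu_h(g_\pi)\rangle|=\sum_{\tau\le t}P_hg_\pi(x_h^\tau)\le(\alpha+1)G .$$
Also $\|\mu_h(g_\pi)\|\le H\sqrt d\le G$. By Lemma 6.4 and Cauchy–Schwarz,
$$P_hg_\pi(x)\le(\alpha+2)G\,\|\phi_h(x)\|_{Z_h^{-1}}\quad\text{for every }x .$$
For $1\le|J|\le m$, we have $\max_{\pi\in J}Q_{h+1}(\cdot,\pi)\le V_{h+1}+\sum_{\pi\in J}g_\pi$. Hence
$$P_h\Big[\max_{\pi\in J}Q_{h+1}(\cdot,\pi)\Big]\le P_hV_{h+1}+\Gamma\|\phi_h\|_{Z_h^{-1}} .$$
Inequality (7) gives $Q_H\ge r_H=W_H$. Using (1), (7), and $W_h\le c_h$, backward induction gives $Q_h\ge W_h$ for every $h$.

*Case 2: the plan makes $\kappa$ additions.* Then $t\ge1$. Let $\kappa_h$ be the number of additions at stage $h$. The proposal followed at $s_h^\tau$ was in $\mathcal M_h$ before this plan, because nothing is removed. Each addition raises $\sum_{\tau\le t}\max_{\pi\in\mathcal M_h}Q_h(s_h^\tau,\pi)$ by at least $G$. Thus, for the functions of the new plan,
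$$\sum_{\tau\le t}V_h(s_h^\tau)\ge\sum_{\tau\le t}Q_h(x_h^\tau)+\kappa_hG .$$
Combining this with (7), and with (5) applied to $V_{h+1}$, we obtain for $h<H$
$$\sum_{\tau\le t}Q_h(x_h^\tau)\ge\sum_{\tau\le t}r_h^\tau+\sum_{\tau\le t}Q_{h+1}(x_{h+1}^\tau)+(\kappa_{h+1}-1)G .$$
Summing over $h$ and using $Q_H\ge r_H$ yields
$$tQ_0(x_0)\ge\sum_{\tau\le t}R_\tau+(\kappa-H)G .$$
Episodes $1,\dots,t$ used earlier plans. The induction hypothesis and Lemma A.3 therefore give $\sum_{\tau\le t}R_\tau\ge tW^*-U$. By (8), $Q_0(x_0)\ge W^*$.

This completes the induction. Lemma A.3 and (8) give $\operatorname{Reg}(T)\le U\le32\alpha mdH\ell G$. Finally, $k=\mathcal O(\alpha md^2H^2\ell^2)$, so $\beta_0=\tilde{\mathcal O}(dH^2\sqrt{\alpha m\log N})$. ∎

### A.3 Proof of Theorem 6.1

*Validity of the search.* If $tH<G$, all total gains are below $G$ and "none" is valid. Otherwise, condition on everything before the call and fix an action. Let $X$ be the sum of its $z$ sampled gains divided by $H$, and let $\nu=zG/(tH)\ge3\lambda$. Then $X$ is a sum of independent variables in $[0,1]$, and the action qualifies exactly when $X\ge2\nu$.

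If its total gain is below $G$, then $\mathbb EX<\nu$, and the Chernoff bound gives $\Pr(X\ge2\nu)\le e^{-\nu/3}$. If its total gain exceeds $4G$, then $\mathbb EX>4\nu$, and $\Pr(X<2\nu)\le e^{-\mathbb EX/8}\le e^{-\nu/2}$. Both bounds are at most $e^{-\lambda}$. By a union bound over $n$ actions and $7dH\ell(\kappa+H)$ calls, all answers are those of a $4$-search with probability at least $1-\delta/2$.

Theorem 6.2 now gives $\operatorname{Reg}(T)\le128mdH\ell(\beta_0\sqrt T+n/d)$, which is the stated bound.

*Cost.* Three activities use evaluations during the first $t$ episodes:

- Acting uses at most $t(H+k)$.
- Each plan evaluates each memory element once at each stored state of its stage and caches the running maxima. Over all plans, this uses at most $7dH\ell\cdot t(H+k)=tH\cdot\mathcal O(md^3H^2\ell^3)$.
- A search that draws a sample has $tH\ge G$, so it uses $nz\le4\lambda ntH/G\le4\lambda dtH$. Over all calls, this is $tH\cdot\mathcal O(md^3H^2\ell^2\lambda)$.

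We have $\lambda=\tilde{\mathcal O}(\log n)$. Computing a Q-value from a feature takes $\mathcal O(d^2)$ operations, as does each rank-one update of an inverse or determinant. Computing $w_h$ from the cached values takes $\mathcal O(td+d^2)$. ∎

### A.4 Proof of Theorem 6.3

*Size.* By (3), all columns of $B$ have norm at most $H\sqrt T$. By Hadamard's inequality, $|\det B|$ never exceeds its initial value. Halving $B$ divides $|\det B|$ by $2^d$, and each exchange multiplies it by more than $2$ by Cramer's rule. A refresh therefore makes at most $d\rho$ additions and $2d(d+1)\rho$ oracle calls. There are at most $7dH^2\ell$ refreshes.

*Quality of the memory.* Work on $\mathcal E$. Fix a refresh at stage $h+1$, a pair $x$, and a set $J$ with $1\le|J|\le m$. Put $\phi=\phi_h(x)$ and $\varepsilon=\beta_0\|\phi\|_{\Lambda_h^{-1}}$. Let $V^{(p)}$ be the maximum of $Q_{h+1}$ over the memory after round $p$, and let $B_p$ be the matrix at that time. Define
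$$\Delta_p=P_h\Big[\max_{\pi\in J}Q_{h+1}(\cdot,\pi)-V^{(p)}\Big](x),\qquad S_p=\|B_p^\top\phi\|_1,\qquad\Psi_p=\Delta_p+S_p-m\varepsilon .$$
After round $p$, every current gain satisfies $\|B_p^{-1}\widehat g_\pi\|_\infty\le2$. This also holds for $p=0$, by (3). Inequality (4) then gives $P_hg_\pi(x)\le2S_p+\varepsilon$. Summing over $J$,
$$\Delta_p\le2mS_p+m\varepsilon,\qquad\text{so}\qquad\Psi_p\le(2m+1)S_p.\tag{9}$$

Let $g$ range over the gains of the proposals added in round $p$, each taken at the time of its addition. These gains are nonnegative and sum to $V^{(p)}-V^{(p-1)}$. Put $\xi_p=\sum_g|\langle\phi,\widehat g\rangle-P_hg(x)|$. Each column of $B_p$ is either the corresponding column of $B_{p-1}/2$ or the vector $\widehat g$ last inserted there. Hence
$$S_p\le\tfrac12S_{p-1}+\sum_g|\langle\phi,\widehat g\rangle|\le\tfrac12S_{p-1}+\Delta_{p-1}-\Delta_p+\xi_p .$$
Together with (9), this gives
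$$\Psi_p\le\Psi_{p-1}-\tfrac12S_{p-1}+\xi_p\le\Big(1-\frac1{4m+2}\Big)\Psi_{p-1}+\xi_p .$$
By linearity, $\sum_p\xi_p=\langle\phi,\widehat u\rangle-P_hu(x)$ for a signed sum $u\in\mathcal F_{h+1}$ of all added gains. Thus $\sum_p\xi_p\le\varepsilon$ by (4). Since $\Psi_0\le H+H\sqrt{dT}$, the choice of $\rho$ gives $\Psi_\rho\le\varepsilon+1/T$. Therefore
$$\Delta_\rho\le(m+1)\varepsilon+1/T .$$

*Regret.* This holds for all $x$ and $J$, and $\beta-2\beta_0=(m+1)\beta_0$. Backward induction with (1) and (7) gives $Q_h\ge W_h-(H-h)/T$. By Lemma A.3, $\operatorname{Reg}(T)\le U+H$. Substituting $\beta_0=\tilde{\mathcal O}(H\sqrt{md\log N+d^2})$ proves the theorem. ∎

### A.5 Proofs of the Lemmas

**Proof of Lemma 6.4.** Drop the index $h$, let $Z_{(\tau)}$ be the matrix after $\tau$ episodes, and put $y_\tau=\|\phi^\tau\|_{Z_{(\tau-1)}^{-1}}$. The matrices increase, so $|\langle\phi^\tau,v\rangle|\le y_\tau\|v\|_{Z_{(t)}}$ for $\tau\le t$, and $\|v\|\le\|v\|_{Z_{(t)}}$. Omitting zero features,
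$$\|v\|_{Z_{(t)}}^2=\|v\|^2+\sum_{\tau\le t}\frac{\langle\phi^\tau,v\rangle^2}{y_\tau}\le\|v\|_{Z_{(t)}}\Big(\|v\|+\sum_{\tau\le t}|\langle\phi^\tau,v\rangle|\Big).\qquad∎$$

**Proof of Lemma A.1.** We have $\Lambda_h\preceq(1+T)I$, and Lemma 6.4 gives $Z_h\preceq(1+T)^2I$. Hence $\log_2\det\Lambda_h\le d\ell$ and $\log_2\det Z_h\le2d\ell$. Some determinant doubles between consecutive plans, so there are at most $1+3(H+1)d\ell\le7dH\ell$ plans.

Episode $\tau$ multiplies $\det Z_h$ by $1+y_\tau$, with $y_\tau\le1$. Since $y\le\log_2(1+y)$ on $[0,1]$, we get $\sum_\tau y_\tau\le2d\ell$. Likewise $\sum_\tau\|\phi^\tau\|^2_{\Lambda_{(\tau-1)}^{-1}}\le d\ell$, so the unsquared norms sum to at most $\sqrt{dT\ell}$.

Finally, if $0\prec A\preceq A'$ and $\det A'\le2\det A$, then $A'\preceq2A$. Indeed, the eigenvalues of $A^{-1/2}A'A^{-1/2}$ are at least one and have product at most two. Replacing the current matrices by those of the plan in force thus increases each norm by a factor of at most $\sqrt2$. ∎

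**Proof of Lemma A.2.** Changing $w$ by $\eta$, and $A,A'$ by $\eta^2$ in Frobenius norm, changes $Q\in\mathcal Q_{h+1}$ by at most $3\eta$. It therefore changes $u\in\mathcal F_{h+1}$ by at most $6(k+1)\eta$. With $\eta=1/(6(k+1)T)$, the volumetric bound gives a $1/T$-net of $\mathcal F_{h+1}$ in the supremum norm of size at most
$$(3N)^{k+1}\big(1+2H\sqrt T/\eta\big)^d\big(1+2\sqrt d\,T^2/\eta^2\big)^{2d^2}.$$
Its logarithm is $\mathcal O(k\log(3N)+d^2\log(2dHkT))$.

For $u$ in the net, the variables $\zeta_\tau=u(s_{h+1}^\tau)-P_hu(x_h^\tau)$ are martingale differences, each confined to an interval of length $2H$. They are thus conditionally $H$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for such variables and predictable features, with probability at least $1-\delta'$,
$$\Big\|\sum_{\tau\le t}\phi_h^\tau\zeta_\tau\Big\|_{\Lambda_h^{-1}}^2\le H^2\log\frac{\det\Lambda_h}{\delta'^2}\quad\text{for all }t .$$
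The maximal Azuma–Hoeffding inequality gives $\max_{t\le T}|\sum_{\tau\le t}\zeta_\tau|\le H\sqrt{2T\log(2/\delta')}$ with the same probability.

Take a union bound over the nets and stages, with total failure probability $\delta/4$. Passing from a net point to an arbitrary $u$ changes each $\zeta_\tau$ by at most $2/T$, and so changes both the norm and the sum by at most $2$. For large $c$, this proves (5). It also proves (4), because
$$\widehat u-\mu_h(u)=\Lambda_h^{-1}\Big(\sum_{\tau\le t}\phi_h^\tau\zeta_\tau-\mu_h(u)\Big),\qquad\|\mu_h(u)\|_{\Lambda_h^{-1}}\le H\sqrt d .$$
The sum in (6) is a martingale with at most $TH$ increments bounded by $H$. One more application of the maximal inequality proves (6), with failure probability $\delta/4$. ∎

**Proof of Lemma A.3.** We have $w_h=\theta_h-\Lambda_h^{-1}\theta_h+\widehat V_{h+1}$, where the last term vanishes for $h=H$. By (4) and $\sqrt d\le\beta_0$,
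$$|\langle\phi_h,w_h\rangle-r_h-P_hV_{h+1}|\le2\beta_0\|\phi_h\|_{\Lambda_h^{-1}} .$$
Since $0\le r_h+P_hV_{h+1}\le c_h$, this gives (7), as well as
$$Q_h\le r_h+P_hV_{h+1}+2\beta\|\phi_h\|_{\Lambda_h^{-1}}+\Gamma\|\phi_h\|_{Z_h^{-1}} .$$
The agent maximizes over its memory, so $V_h^\tau(s_h^\tau)=Q_h^\tau(x_h^\tau)$ for $h\ge1$. Consequently,
$$Q_0^\tau(x_0)-R_\tau=\sum_{h=0}^H\big(Q_h^\tau(x_h^\tau)-r_h^\tau-V_{h+1}^\tau(s_{h+1}^\tau)\big).$$
Sum over $\tau\le t$, and apply the upper bound on $Q_h$, Lemma A.1, and (6). The result is at most
$$(H+1)\big(2\beta\sqrt{2dT\ell}+2\sqrt2\,\Gamma d\ell\big)+H\beta_0\sqrt T\le U.\qquad∎$$

## Appendix B. Shared Memory Proofs

### B.1 Proof of Theorem 5.2

Say that $\mathcal M$ *dominates* $J$ if the inequality in the theorem holds for all $x$. Enlarging $\mathcal M$ preserves domination.

Take any sets $J_1,\dots,J_{2D}$, and put $F_j=\max_{\pi\in J_j}f_\pi$ and $g_j=(F_j-\max_{i\ne j}F_i)_+$. At most one $g_j$ is positive at each state. Moreover,
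$$F_j-\max_{i\ne j}F_i\le g_j-\sum_{i\ne j}g_i .$$
If $F_j$ is the unique maximum, this is an equality. If another $F_i$ is the unique maximum, the left side is $F_j-F_i\le-g_i$. If the maximum is tied, the right side is zero and the left side is nonpositive.

Thus, if $\bigcup_{i\ne j}J_i$ does not dominate $J_j$, some $x_j$ satisfies $Pg_j(x_j)>\sum_{i\ne j}Pg_i(x_j)$. The indices with this property form a family as in Definition 5.1, so there are at most $D$ of them.

Now draw $J_1,\dots,J_{2D}$ independently and uniformly from the sets not yet dominated. By symmetry, $\bigcup_{i<2D}J_i$ dominates $J_{2D}$ with probability at least $1/2$. Some choice of $J_1,\dots,J_{2D-1}$ therefore dominates at least half of the remaining sets. Add their union, which has fewer than $2Dm$ elements, to $\mathcal M$. There are at most $N^m$ sets initially, so $\lfloor m\log_2N\rfloor+1$ such steps dominate all of them.

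For the converse, take $f_j=g_j$ from Definition 5.1. If $j\notin\mathcal M$, then $P[\max_{i\in\mathcal M}f_i](x_j)\le\sum_{i\ne j}Pg_i(x_j)<Pf_j(x_j)$. ∎

### B.2 Proof of Corollary 5.3

Let $\Phi_JQ=r+\gamma P[\max_{a\in J}Q(\cdot,a)]$. These operators, their averages, and their pointwise maximum over $1\le|J|\le m$ are monotone $\gamma$-contractions. Let $W$ be the fixed point of this maximum, and apply Theorem 5.2 to $f_a=W(\cdot,a)$. Then $\Phi_{\mathcal M}W\ge W\ge\mathbb E_{\mathcal C\sim\mathbb P}\Phi_{\mathcal C}W$. Iterating each operator from $W$ shows that the fixed point of $\Phi_{\mathcal M}$ is at least $W$, and that $Q_{\mathbb P}\le W$. ∎

## Appendix C. Lower Bound Proofs

In all the instances below, rewards occur only at the last stage, whose feature is $\phi_H(x)=r_H(x)e_1$.

### C.1 Proof of Proposition 7.1

(a) The first state $i$ is uniform on $[d]$, and every action there has feature $e_i$. The second state is $(i,j)$, with $j$ uniform on $[m]$. The actions are $[d]\times[m]$, and $r_2(s,a)=\mathbf 1\{a=s\}$. Nominating $\{i\}\times[m]$ earns $1$. A set of size $k$ fixed in advance contains the second state with probability $k/(md)$.

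(b) There is one state, and one uniformly random action has reward $1$. In the first $t=\min\{T,\lfloor n/(2b)\rfloor\}$ episodes, the agent evaluates at most $n/2$ actions. With probability at least $1/2$, it misses the rewarding action and loses $1$ in each of these episodes. No episode has negative regret.

(c) The state is uniform on $\mathcal A$, and $r_1(s,a)=\mathbf 1\{a=s\}$. Condition on the past and the agent's randomness. Let $p$ be the number of distinct actions it evaluates for the current decision when all answers are zero. Its expected reward is at most $p/n$. It makes at least $j$ evaluations if $s$ is the $j$-th of these actions, and at least $p$ if $s$ is none of them. It thus makes at least $p/2$ evaluations in expectation. Summing over episodes proves the claim. ∎

### C.2 Proof of Theorem 7.2

We use the following result of Razborov (1992). Two players hold sets $X,Y\subseteq[n]$ with $|X\cap Y|\le1$. Any public-coin protocol that decides whether they intersect, with error at most $1/3$, exchanges $\Omega(n)$ bits.

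*The instances.* Identify the actions with the $n$ polynomials over $\mathbb F_q$ of degree at most $\lfloor q/(2k)\rfloor$. Let $L_a\subseteq\mathbb F_q^2$ be the graph of $a$, as in the designs of Nisan and Wigderson (1994). Then $|L_a|=q$, and $|L_a\cap L_{a'}|\le q/(2k)$ for $a\ne a'$.

Given $X,Y\subseteq\mathcal A$, there is one state at stage $1$, and the states at stage $2$ are $\mathbb F_q^2\cup\{\bot\}$. Action $a$ leads to a uniform point of $L_a$ if $a\in X$, and to $\bot$ otherwise. Its feature is this probability vector in $\mathbb R^d$. The final reward is $r_2(s,a)=\mathbf 1\{a\in Y,\ s\in L_a\}$. This is a linear MDP. The family consists of the instances with $X\cap Y=\{a^*\}$ for some $a^*$. Playing $a^*$ twice earns $1$.

*The agent must find $a^*$.* Suppose the first action of an episode is $a\ne a^*$. If $a\notin X$, the return is zero. Otherwise $a\notin Y$, and $s_2$ is uniform on $L_a$. Condition on the past and the agent's randomness. Consider the at most $k$ actions it evaluates at $s_2$ when all answers there are zero. A reward is possible only if $s_2\in L_{a'}$ for one of these actions with $a'\in Y$. Each such $a'$ differs from $a$, so this has probability at most $k\cdot\frac1{2k}=\frac12$.

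Let $p$ be the probability that $a^*$ is ever played at stage $1$. The expected return of each episode is at most $(1+p)/2$. Expected regret at most $T/4$ therefore forces $p\ge1/2$.

*The protocol.* The players simulate the agent and the environment with public randomness. Whenever an action $a$ is evaluated, they exchange $\mathbf 1\{a\in X\}$ and $\mathbf 1\{a\in Y\}$. Both can then compute the feature and, if $a$ is played, the reward and next state. An oracle call at stage $1$ depends only on $X$ and common information, so the first player answers it with $\lceil\log_2n\rceil$ bits. The second player answers calls at stage $2$ in the same way. They stop if either budget would be exceeded, and they declare an intersection exactly when some evaluated action lies in both sets.

This protocol never errs on disjoint sets, and it detects a unique intersection with probability at least $1/2$. Two independent runs have error at most $1/4$ and exchange at most $4E+2C\lceil\log_2n\rceil$ bits. Hence $E+C\log n=\Omega(n)$. ∎
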